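# Last-Iterate Convergence of Reward-Transformed CFR+ without Solving the Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation (RT) pulls a regret minimizer toward a reference strategy with weight $\mu$ and replaces the reference every $T$ iterations. For Counterfactual Regret Minimization (CFR) with regret matching, existing guarantees assume that each regularized subproblem is solved exactly, whereas implementations use a constant $T$. We remove this assumption. If the reference is replaced with probability $1/T$ per iteration, then in every two-player zero-sum extensive-form game with perfect recall, the last iterate of RTCFR+ converges to a Nash equilibrium with high probability once $\mu T$ exceeds a game-dependent multiple of $\log T$. The result needs no prediction, perturbation or uniqueness, and it covers simultaneous and alternating updates.

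The threshold is sharp up to the logarithm. When $\mu T$ is small, simultaneous updates stay bounded away from equilibrium in a fixed $3\times3$ game. Letting the period adapt to the size of the regrets gives almost sure convergence without tuning. We also give conditions for linear convergence and treat the deterministic period in matrix games.

## 1 Introduction

Regret Matching (Hart and Mas-Colell, 2000), CFR (Zinkevich et al., 2007) and their variants RM+ and CFR+ (Tammelin, 2014) are the standard solvers for zero-sum extensive-form games (EFGs). Their guarantees concern the average strategy. The RT framework (Pérolat et al., 2021; Meng et al., 2023) aims to make the current strategy converge instead.

Ren et al. (2025) study its simplest version for CFR. Each information set subtracts $\mu$ times the difference between its strategy and a reference from its counterfactual values. The method performs very well in their experiments. Their analysis rests on their Assumption 1, which says that $T$ iterations solve each regularized subproblem exactly. They identify this assumption as the bottleneck of the framework and report that performance is sensitive to $\mu$ and $T$. Two questions remain. Does the method converge when subproblems have constant length? Which pairs $(\mu,T)$ work?

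There are two obstacles. First, regrets are carried from one subproblem to the next, and their norm acts as an inverse step size. If it grows without bound, $T$ iterations move the strategy less and less, and the RT-term fades. Second, the natural potential ignores information sets that no equilibrium strategy reaches, although their values are still passed up the tree.

The contributions are as follows.

- **Convergence in every EFG (Theorem 4, the main result).** With subproblems of random length and constant mean $T$, RTCFR+ converges in the last iterate with high probability when $\mu T\gg\log T$. With an adaptive period it converges almost surely, for all $\mu\in(0,1]$ and all $T$. The proof never refers to the solution of a subproblem.
- **A matching obstruction (Theorem 3).** If the average age of the reference is below $c/\mu$, convergence fails, whatever rule selects the reference among past iterates.
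- **Linear convergence (Theorem 5).** The rate is linear if the limit is strictly complementary and the initial regrets are at least a suitable multiple of $1/\mu$.
- **The deterministic period (Theorem 2).** In every matrix game, a sufficiently long constant period works without randomization.

Section 2 reviews related work and Section 3 fixes notation. Section 4 studies the deterministic period and its bottleneck. Section 5 states the main results, Section 6 proves convergence in EFGs, and Section 7 concludes.

## 2 Related Work

### 2.1 Last-Iterate Convergence in Saddle-Point Optimization

Lee et al. (2021) prove last-iterate convergence for optimistic methods that operate on the sequence form. For regret matching in matrix games, Cai et al. (2025) prove convergence of extragradient and smooth predictive variants, with linear rates under restarts. Li and Huang (2026a,b) and Nguyen et al. (2026) obtain convergence for predictive variants without step sizes in matrix games, and the former also give local linear rates. For CFR, Zhang et al. (2025) prove best-iterate convergence of a scale-invariant predictive method when the game has a fully mixed equilibrium.

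To our knowledge, last-iterate convergence in all zero-sum EFGs has not been established for CFR with non-predictive RM+ learners and finitely long subproblems.

### 2.2 Reward Transformation

With exact solutions, RT is a proximal point method (Rockafellar, 1976). Abe et al. (2024) analyze periodic reference updates for mirror descent with a step size. Liu et al. (2023) and Meng et al. (2023, revised version) prove convergence of CFR-type methods within one perturbed, regularized game. The latter use CFR+ with arbitrary initial regrets. They reach the original game through exact subproblem solutions and a vanishing perturbation.

Replacing a counter by a coin is borrowed from loopless variance reduction (Kovalev et al., 2020; Alacaoglu and Malitsky, 2022), as is the reference term of our potential. Weighting information sets by equilibrium reach appears in Meng et al. (2023) and Zhang et al. (2025). The main new steps are Lemmas 7–9, which control the unreached information sets and the growth of the regrets.

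## 3 Preliminaries

### 3.1 Basic Notation

Norms are Euclidean unless marked, and $\Delta x^t=x^{t+1}-x^t$. The symbols $C,c$ denote positive constants that depend only on the game and may change from line to line. Throughout, $\mu\in(0,1]$ and $T$ is a positive integer.

### 3.2 Extensive-Form Games

Consider a finite two-player zero-sum game with perfect recall and payoffs in $[-1,1]$. Each information set $I\in\mathcal I=\mathcal I_1\cup\mathcal I_2$ has at most $A$ actions and a parent sequence $pI$. A behavior profile $\sigma$ has a sequence form $q=(q_1,q_2)\in\mathcal Q$. Player $i$ receives $u_i(q)=\langle q_i,U_iq_{-i}\rangle$, and $u=u_1=-u_2$. Put
$$b(z,q)=u(z_1,q_2)-u(q_1,z_2)=-b(q,z).$$
The exploitability is $\epsilon(q)=\max_z b(z,q)$. It vanishes exactly at Nash equilibria.

For $I\in\mathcal I_i$, the counterfactual values are
$$v_I(a)=(U_iq_{-i})(Ia)+\sum_{I':\,pI'=Ia}\langle\sigma_{I'},v_{I'}\rangle\in[-1,1].\tag{1}$$
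If $z$ is the sequence form of $\zeta$, the regret decomposition (Zinkevich et al., 2007; Farina et al., 2019) reads
$$u_i(z_i,q_{-i})-u_i(q)=\sum_{I\in\mathcal I_i}z(pI)\langle v_I,\zeta_I-\sigma_I\rangle.\tag{2}$$
It holds for any linear function in place of the payoff, so
$$\|z-q\|\le C\sum_I z(pI)\|\zeta_I-\sigma_I\|.\tag{3}$$

Call an equilibrium $z$ *strictly complementary* if, for some $\eta>0$ and all $q$,
$$b(z,q)\ge\eta\sum_{s:\,z(s)=0}q(s).$$
One always exists. By Goldman and Tucker (1956), the sequence-form linear programs have optimal solutions $q^*$ with slacks $w\ge0$ such that $q^*+w>0$, and $b(q^*,q)=\langle w,q\rangle$. Since $b$ vanishes on pairs of equilibria, all strictly complementary equilibria have the same support.

Fix such a $q^*$ and define
$$\mathcal I^*=\{I:q^*(pI)>0\},\qquad m(q)=\sum_{s:\,q^*(s)=0}q(s),\qquad F=\{q\in\mathcal Q:m(q)=0\}.$$
Then
$$b(q^*,q)\ge c\,m(q),\qquad q(pI)\le m(q)\ \ (I\notin\mathcal I^*),\qquad \operatorname{dist}(q,F)\le C\,m(q).\tag{4}$$
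The last inequality is an instance of Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints.

### 3.3 Reward Transformation Framework

Start from $R_I^1=\theta\mathbf 1$, with $\sigma^1$ and the reference $\rho^1$ uniform. Except in Theorem 3 we take $\theta>0$. RTCFR+ iterates
$$\begin{aligned}
\hat v_I^t&=v_I^t-\mu(\sigma_I^t-\rho_I^t),& r_I^t&=\hat v_I^t-\langle\hat v_I^t,\sigma_I^t\rangle\mathbf 1,\\
R_I^{t+1}&=[R_I^t+r_I^t]_+,& \sigma_I^{t+1}&=R_I^{t+1}/\|R_I^{t+1}\|_1 .
\end{aligned}\tag{5}$$
As in Ren et al. (2025), the RT-term is not passed to parent information sets. In a matrix game the method is called RTRM+.

Set $\tilde q^t=q^t$ for simultaneous updates and $\tilde q^t=(q_1^{t+1},q_2^t)$ for alternating updates. In both cases $v_I^t$ is given by (1), with own strategy $\sigma_i^t$ and opponent strategy $\tilde q_{-i}^t$. Note that $\|r_I^t\|\le C$.

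Write $\lambda_I^t=\|R_I^t\|$. Let $\bar r_I^t$ be $r_I^t$ with its entries zeroed wherever $R_I^t(a)=0$ and $r_I^t(a)\le0$. We drop $I$ when it is fixed. Facts of the following kind are known (Burch et al., 2019; Zhang et al., 2025; Dewasurendra and Jayawardhana, 2026).

**Lemma 1.** *At every information set:*

(a) $\|\Delta R^t\|^2\le\langle r^t,\Delta R^t\rangle\le\lambda_{t+1}^2-\lambda_t^2\le\min\{\|\bar r^t\|^2,\ 2\langle r^t,\Delta R^t\rangle\}$.

(b) *For every vector $w$, $\langle w,\Delta\sigma^t\rangle=\langle w-\langle w,\sigma^t\rangle\mathbf 1,\Delta R^t\rangle/\|R^{t+1}\|_1$. In particular, $\langle\hat v^t,\Delta\sigma^t\rangle\ge0$ and $\|\Delta\sigma^t\|\le C\|\Delta R^t\|/\lambda_{t+1}$.*

(c) *For $0<x\le y$, $\sum_{t:\,x\le\lambda_t\le y}\|\Delta\sigma^t\|^2\le C(1+\log(y/x))$.*

**Proof.** Since $\langle r^t,R^t\rangle=0$,
$$\lambda_{t+1}^2-\lambda_t^2=\sum_a\big[(R_a+r_a)_+^2-R_a^2-2R_ar_a\big].$$
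An unclipped coordinate has $\Delta R_a=r_a$ and contributes $r_a^2$. A clipped one has $\Delta R_a=-R_a$ and $|r_a|>R_a$, and contributes $2R_a|r_a|-R_a^2$. So (a) holds coordinatewise.

Part (b) follows from $\langle w-\langle w,\sigma^t\rangle\mathbf 1,R^t\rangle=0$. Together, (a) and (b) give
$$\|\Delta\sigma^t\|^2\le C(1-\lambda_t^2/\lambda_{t+1}^2)\le C\min\{1,\log(\lambda_{t+1}/\lambda_t)\},$$
which sums to (c). ∎

We also use that, for any probability vector $\zeta$,
$$c\lambda\|\sigma-\zeta\|^2\le\|\zeta\|\lambda-\langle\zeta,R\rangle\le C\lambda\|\sigma-\zeta\|^2.\tag{6}$$
Indeed, the middle expression equals $\frac12\|\zeta\|\lambda\,\big\|\sigma/\|\sigma\|-\zeta/\|\zeta\|\big\|^2$.

## 4 Convergence Analysis with a Deterministic Period

### 4.1 Last-Iterate Convergence of RTRM+

Split time into blocks of $T$ iterations, and use the first iterate of each block as its reference. Regrets are never reset.

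**Theorem 2 (Constant Periods in Matrix Games).** *For every matrix game, $\mu$ and $\theta>0$, there is $T_0$ such that simultaneous RTRM+ with any period $T\ge T_0$ satisfies $\epsilon(q^t)\to0$. If $\theta\ge C/\mu$, the convergence is linear.*

The proof is in Appendix A. It uses strong monotonicity of the subproblems, which the local RT-term does not provide in a general EFG.

### 4.2 The Bottleneck of Short Periods

Say that the reference has *age at most* $j_t\ge1$ if $\rho^t=\sigma^s$ for some $s\in[t-j_t,t]$.

**Theorem 3 (Failure below the Threshold).** *There are absolute constants $c_0,c_1>0$ with the following property. Run simultaneous RTRM+ with $\theta\in[0,1]$ on*
$$U=\tfrac12\begin{pmatrix}0&-1&2\\1&0&-1\\-2&1&0\end{pmatrix}.$$
*Allow any reference schedule and any time-varying weights in $[0,\mu]$, common to both players. If $\frac1n\sum_{t\le n}j_t\le c_0/\mu$ for all $n$, then $\epsilon(q^t)\ge c_1$ for all $t$.*

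*The hypothesis holds for a deterministic period with $\mu T\le c_0$. If $\rho^{t+1}=\sigma^t$ is chosen independently with probability $1/T$ at each iteration, it holds with probability at least $1-\mu T/c_0$.*

The proof is in Appendix B. The adaptive rule of Ren et al. (2025) keeps ages $O(T)$ and weights at most $2\mu$. With simultaneous RM+ updates, it therefore also fails when $\mu T$ is small.

## 5 Randomized RT Framework

We keep the update (5) and change only the times at which the reference moves.

**Algorithm 1 (RTCFR+ with a random period).** For $t=1,2,\dots$:

1. Apply (5), simultaneously or alternately.
2. Set $T_I^t=T$ (*fixed rule*) or $T_I^t=\max\{T,(\lambda_I^t)^{2/3}\}$ (*adaptive rule*).
3. Draw a fresh uniform $\omega_t\in[0,1]$, and put $\xi_I^t=\mathbb 1[\omega_t\le1/T_I^t]$.
4. Set $\rho_I^{t+1}=\sigma_I^t$ if $\xi_I^t=1$, and $\rho_I^{t+1}=\rho_I^t$ otherwise.

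Let $L(B)=1+\log B+\max\{0,\log(1/\theta)\}$.

**Theorem 4 (Last-Iterate Convergence of RTCFR+).** *Consider any two-player zero-sum EFG with perfect recall, and either order of updates.*

(a) *Use the fixed rule with $0<\theta\le T/(2\sqrt A)$. Let $\mathcal E$ be the event that $\lambda_I^t\le T$ for all $t$ and all $I\in\mathcal I^*$. Then*
$$\Pr(\mathcal E)\ge1-C\left(\frac{L(T)}{\mu T}\right)^{1/4},$$
*and almost surely on $\mathcal E$ the sequence $q^t$ converges to a Nash equilibrium.*

(b) *Under the adaptive rule, for every $\mu\in(0,1]$, $\theta>0$ and $T\ge1$, the sequence $q^t$ converges almost surely to a Nash equilibrium.*

For fixed $\theta\in(0,1]$, a mean period of order $\mu^{-1}\log(2/\mu)$ therefore suffices in every game. By Theorem 3, order $\mu^{-1}$ can be necessary. The initial regret may be tiny, since it enters only through $\log(1/\theta)$.

**Theorem 5 (Linear Convergence).** *For each game and $\kappa>0$ there are $C_\kappa,c_\kappa>0$ such that the following holds in Theorem 4(a) when $\theta\ge C_\kappa/\mu$. Almost surely on $\mathcal E$, if the limit $z$ is strictly complementary and its positive coordinates exceed $2\kappa$, then*
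$$\|q^t-z\|=O\big(e^{-c_\kappa\mu t/T}\big),$$
*with a random implied constant. In a game with a unique equilibrium, the condition on $z$ always holds for small enough $\kappa$.*

The proof of Theorem 5 is in Appendix D.

## 6 CFR+ in the Randomized RT Framework for EFGs

Let $\mathbb E_t$ denote expectation given $\omega_1,\dots,\omega_{t-1}$. These variables determine $\rho^t$, $\tilde q^t$ and $R^{t+1}$.

Call $B$ *admissible* if $B\ge\max\{T,\ 2\theta\sqrt A,\ L(B),\ C_0\}$, where $C_0$ is a sufficiently large constant of the game. Fix an admissible $B$, write $L=L(B)$, and define
$$\tau=\inf\Big\{t:\max_{I\in\mathcal I^*}\lambda_I^t>B\Big\},$$
$$g_I^t=\|\sigma_I^t-\rho_I^t\|^2,\qquad g_t=\sum_{I\in\mathcal I^*}g_I^t,\qquad m_t=m(\tilde q^t).$$
We show that $\tau$ is probably infinite, and that this implies convergence. We make no attempt to keep the regrets outside $\mathcal I^*$ bounded.

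### 6.1 Dissipation by the RT-Term

For $z\in\mathcal Q$ with behavior form $\zeta$, define
$$\Phi_t(z)=\sum_I z(pI)\Big[\tfrac\mu2T_I^t\|\rho_I^t-\zeta_I\|^2+\|\zeta_I\|\lambda_I^t-\langle\zeta_I,R_I^t\rangle\Big]\ge0,$$
$$N_t(z)=\tfrac\mu2\sum_I z(pI)(T_I^t\xi_I^t-1)\big(\|\sigma_I^t-\zeta_I\|^2-\|\rho_I^t-\zeta_I\|^2\big),$$
$$e_t=\mu\sum_I\tilde q^t(pI)\sqrt{g_I^t}\,\|\Delta\sigma_I^t\|.$$
The purpose of the coin is that $\mathbb E_tN_t(z)=0$.

**Lemma 6.** *On every sample path and for every $z\in\mathcal Q$,*
$$\Delta\Phi_t(z)\le-b(z,\tilde q^t)-\tfrac\mu2\sum_Iz(pI)g_I^t+2\sum_Iz(pI)\Delta\lambda_I^t+e_t+N_t(z).\tag{7}$$
*Moreover,*
$$\mathbb E\sum_{t<\tau}(m_t+\mu g_t+e_t)\le CB.\tag{8}$$

**Proof.** At each information set we have $\Delta R^t\ge r^t$ and $0\le\Delta T^t\le\Delta\lambda_t$. Also
$$\langle\zeta,r^t\rangle=\langle v^t,\zeta-\sigma^t\rangle+\tfrac\mu2\big(g^t+\|\sigma^t-\zeta\|^2-\|\rho^t-\zeta\|^2\big),$$
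$$\|\rho^{t+1}-\zeta\|^2-\|\rho^t-\zeta\|^2=\xi^t\big(\|\sigma^t-\zeta\|^2-\|\rho^t-\zeta\|^2\big).$$
Applying (2) to both players gives
$$\sum_Iz(pI)\langle v_I^t,\zeta_I-\sigma_I^t\rangle=b(z,\tilde q^t)+u(\tilde q^t)-u(q^t).\tag{9}$$
The last difference is zero for simultaneous updates. For alternating updates, (2) and Lemma 1(b) give
$$u(\tilde q^t)-u(q^t)=\sum_{I\in\mathcal I_1}\tilde q^t(pI)\langle v_I^t,\Delta\sigma_I^t\rangle\ge-e_t.$$
These relations prove (7).

Put $J_t=\sum_I\|\Delta\sigma_I^t\|^2\,\mathbb 1[\lambda_I^t\le B]$. By Lemma 1, $\sum_tJ_t\le CL$, and every step omitted from $J_t$ has length at most $C/B$. Hence, for $t<\tau$ and $\eta>0$, (4) and Young's inequality give
$$e_t\le\eta(\mu g_t+m_t)+CJ_t/\eta+Cm_t/B.$$
Take $z=q^*$ in (7). Its first two terms sum to at most $-c(m_t+\mu g_t)$. For small $\eta$ and large $C_0$, half of this absorbs $e_t$ up to $CJ_t$.

Finally, $\Phi_1(q^*)\le CB$, and $\sum_{t<\tau}\Delta\lambda_I^t\le B+C$ for $I\in\mathcal I^*$. Sum over $t<\min\{\tau,n\}$, take expectations, and let $n\to\infty$. ∎

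### 6.2 Information Sets That No Equilibrium Reaches

Lemma 6 says nothing about strategies outside $\mathcal I^*$. Their *values* nevertheless move little. The reason is the following pathwise estimate: RM+ cannot turn slowly varying inputs into abrupt changes of value.

**Lemma 7.** *Fix any information set, and let $t_0$ be the first time with $\lambda_t>B$. For every $n\ge t_0$,*
$$\sum_{t=t_0}^n\langle v^t,\Delta\sigma^t\rangle^2\le C+C\sum_{t=t_0}^n\Big(\|\Delta v^t\|^2+\frac{g^t}{\lambda_t^2}\Big).$$
*Moreover, $\mathbb E\sum_{t\ge t_0}g^t/\lambda_t^2\le C$.*

The proof is in Appendix C.

**Lemma 8.** *Every $I\in\mathcal I$ satisfies $\mathbb E\sum_{t<\tau}\|\Delta v_I^t\|^2\le CL$.*

**Proof.** By (3),
$$\|\Delta\tilde q^t\|^2\le C\sum_I\tilde q^t(pI)^2\|\Delta\sigma_I^{t'}\|^2,$$
where $t'=t+1$ for player 1 under alternation and $t'=t$ otherwise. Sum over $t<\tau$. Terms with $\lambda_I^{t'}\le B$ total at most $CL$. Each $I\in\mathcal I^*$ has at most one other term. For $I\notin\mathcal I^*$, each other term is at most $Cm_t/B^2$. By (8),
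$$\mathbb E\sum_{t<\tau}\|\Delta\tilde q^t\|^2\le CL.$$

Now proceed upward through each player's tree. Suppose the claim holds at $I$, and put $V_I^t=\langle\sigma_I^t,v_I^t\rangle$. Then
$$\Delta V_I^t=\langle\sigma_I^{t+1},\Delta v_I^t\rangle+\langle v_I^t,\Delta\sigma_I^t\rangle.$$
Use Lemma 1(c) before $t_0$ and Lemma 7 from $t_0$ on. This gives $\mathbb E\sum_{t<\tau}|\Delta V_I^t|^2\le CL$.

By (1), the values at an information set are linear in $\tilde q^t$ and in the values $V$ of its children. This proves both the base case and the induction step. ∎

### 6.3 Bounded Regrets

**Lemma 9.** *Let $\ell\le B$ be a positive integer such that $T_I^t\ge\ell$ whenever $\lambda_I^t\ge B/2$. Then*
$$\Pr(\tau<\infty)\le C\Big(\frac{\ell^2L}{B^2}+\frac\ell B+\frac{B}{\mu\ell^2}\Big).$$

**Proof.** Fix $I\in\mathcal I^*$, and consider the interval $W=\{t<\tau:\lambda_t\ge B/2\}$. If $I$ causes the stop, Lemma 1(a) gives
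$$\sum_{t\in W}\|\bar r^t\|^2\ge B^2-(B/2+C)^2\ge B^2/2.\tag{10}$$

We first show that, for $t>\ell$,
$$\|\bar r^t\|\le\sum_{s=t-\ell}^{t-1}\|\Delta r^s\|+\frac{\|R^t-R^{t-\ell}\|}{\ell}.\tag{11}$$
Take a coordinate with $\bar r_a^t\ne0$, and put $w=\sum_{s=t-\ell}^{t-1}|\Delta r_a^s|$.

- If $r_a^t>w$, then $R_a$ increases by at least $r_a^t-w$ at every step of the window.
- If $r_a^t<-w$, then $r_a$ is negative throughout the window and $R_a^t>0$. So no clipping occurred, and $R_a$ decreased by at least $|r_a^t|-w$ at every step.

In all cases $|\bar r_a^t|\le w+|R_a^t-R_a^{t-\ell}|/\ell$, which proves (11). Since $R=\lambda\sigma/\|\sigma\|$, for $t<\tau$ we also have
$$\|R^t-R^{t-\ell}\|\le(\lambda_t-\lambda_{t-\ell})+CB\|\sigma^t-\sigma^{t-\ell}\|.$$

The first $\ell$ elements of $W$ contribute at most $C\ell$ to (10). For the others, square (11) and bound the three resulting sums.

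*Changes of the instantaneous regret.* We have
$$\|\Delta r^s\|\le C(\|\Delta v^s\|+\|\Delta\sigma^s\|+\mu\|\Delta\rho^s\|),$$
and $\mathbb E_s\|\Delta\rho^s\|^2\le g^s/\ell$ on $W$. By Lemma 8, Lemma 1(c) and (8),
$$\mathbb E\sum_{s\in W}\|\Delta r^s\|^2\le C(L+B/\ell).$$
By Cauchy–Schwarz, the expected contribution is at most $C(\ell^2L+\ell B)$.

*Changes of the norm.* Since $0\le\Delta\lambda_t\le C$,
$$\sum_t\frac{(\lambda_t-\lambda_{t-\ell})^2}{\ell^2}\le C\sum_t\frac{\lambda_t-\lambda_{t-\ell}}{\ell}\le CB.$$

*Changes of the strategy.* When $t-\ell$ and $t$ lie in $W$,
$$\|\sigma^t-\sigma^{t-\ell}\|^2\le3g^t+3g^{t-\ell}+3\Big\|\sum_{s=t-\ell}^{t-1}\mathbb 1_W(s)\Delta\rho^s\Big\|^2.$$
The indicator $\mathbb 1_W(s)$ is known before $\omega_s$ is drawn. Each summand has conditional mean of norm at most $\mathbb 1_W(s)\sqrt{g^s}/\ell$, and conditional second moment at most $\mathbb 1_W(s)g^s/\ell$.

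Split the summands into conditional means and martingale differences. The last squared norm then has expectation at most $\frac4\ell\sum_{s=t-\ell}^{t-1}\mathbb E[\mathbb 1_W(s)g^s]$. Summing over $t$ and using (8), the expected contribution is at most $C(B/\ell)^2\cdot B/\mu$.

Markov's inequality applied to (10), and a union bound over $\mathcal I^*$, finish the proof. ∎

### 6.4 Proof of Theorem 4

**Probability of stopping.** For (a), take $B=T$ and put $x=L/(\mu T)$. The claimed bound is vacuous for large $C$ unless $x\le1$ and $T\ge C_0$, in which case $B$ is admissible. Choose $\ell=\lceil Tx^{1/4}/\sqrt L\rceil$. The number inside the ceiling lies in $[1,T]$, so Lemma 9 gives $\Pr(\tau<\infty)\le Cx^{1/4}$.

For (b), take $\ell=\lfloor(B/2)^{2/3}\rfloor$. Lemma 9 gives
$$\Pr(\tau<\infty)\le C\big(LB^{-2/3}+B^{-1/3}/\mu\big),$$
which tends to zero as $B\to\infty$.

For both parts, it remains to prove almost sure convergence on $\{\tau=\infty\}$ for each admissible $B$.

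**Limit points.** On this event, (8) shows that $m_t$, $g_t$ and $e_t$ are almost surely summable. For $I\in\mathcal I^*$, Lemma 1(a) gives $\Delta R_I^t\to0$. Hence $[r_I^t]_+\to0$ and $\Delta\sigma_I^t\to0$ there. By (3) and (4), $\tilde q^t-q^t\to0$. Equation (9) now gives $\limsup_t b(y,q^t)\le0$ for every $y\in F$.

Choose a subsequence along which $\sigma^t\to\zeta$, and let $z$ be the sequence form of $\zeta$. Then $z\in F$, and $b(z,y)\ge0$ for all $y\in F$. By (4),
$$b(z,\tilde q^t)\ge-Cm_t\qquad\text{for all }t.\tag{12}$$

**The whole sequence converges.** For $I\in\mathcal I^*$, the vectors
$$\mathbb 1[t<\tau]\,(T_I^t\xi_I^t-1)\big(\sigma_I^t-\rho_I^t,\ \|\sigma_I^t\|^2-\|\rho_I^t\|^2\big)$$
are martingale differences with conditional second moments at most $CBg_t\mathbb 1[t<\tau]$. By (8), their sums converge almost surely.

For $z\in F$, the term $N_t(z)$ is a linear combination of their coordinates, with coefficients independent of $t$. So $\sum_tN_t(z)$ converges for all $z\in F$ simultaneously, including our random $z$.

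By (7) and (12), the increments of $\Phi_t(z)\ge0$ are bounded above by the terms of a convergent series. Therefore $\Phi_t(z)$ converges. It tends to zero along the chosen subsequence, so its limit is zero. By (6), $\sigma_I^t\to\zeta_I$ whenever $z(pI)>0$. By (3), $q^t\to z$.

**The limit is an equilibrium of the whole game.** At every information set, $\lambda_I^t=O(\sqrt t)$ and $T_I^t=O(t^{1/3})$. For each vertex $y$ of $\mathcal Q$, the martingale differences $N_t(y)$ thus have variance $O(t^{1/3})$. The martingale strong law gives $\sum_{t\le n}N_t(y)=o(n)$ almost surely.

Summing (7) yields $\sum_{t\le n}b(y,\tilde q^t)\le o(n)$. Hence $b(y,z)\le0$ for every vertex $y$, and $\epsilon(z)=0$. ∎

## 7 Conclusion and Future Work

RTCFR+ does not need to solve its subproblems. With a random period of constant mean, it converges with high probability in every zero-sum EFG once $\mu T$ is large. The required order of $T$ is determined up to a logarithm, and an adaptive period removes the need for tuning.

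The results have limits. The constants depend on the game, and Theorem 4 gives no rate for degenerate limits. The linear rates require large initial regrets. The lower bound concerns simultaneous updates. Deterministic periods in general EFGs and discounted regrets remain open, and we have not tested Algorithm 1 experimentally.

## Appendix A. Proof of Theorem 2

Here $K$ denotes constants that may depend on the game, $\mu$ and $\theta$, but not on $B$ or $T$. Vectors concatenate the two players.

Let $\rho_n$ be the reference of block $n$, and let $d_n$ be its distance to the equilibrium set $\Sigma^*$. Let $z_n$ be the saddle point of the regularized game, and let $w_n$ be the transformed utility at $z_n$. Testing the optimality of $z_n$ against the equilibrium nearest to $\rho_n$ gives
$$\operatorname{dist}(z_n,\Sigma^*)^2+\|z_n-\rho_n\|^2\le d_n^2.$$
Optimality also gives $\epsilon(z_n)\le2\|z_n-\rho_n\|$. With Hoffman's bound, these imply $\operatorname{dist}(z_n,\Sigma^*)\le(1-\alpha)d_n$ for some $\alpha\in(0,\frac12]$ depending only on the game.

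**Within a block.** Let $r^*$ be the transformed instantaneous regret at $z_n$, and put
$$x_t=\|\sigma^t-z_n\|^2,\quad s_t=\langle w_n,z_n-\sigma^t\rangle,\quad\beta_t=-\langle r^*,R^t\rangle,\quad G_t=\langle r^t,\Delta R^t\rangle.$$
Each player's part of $s_t$ is nonnegative, and $\beta_t$ is the sum of these parts weighted by $\|R_i^t\|_1$. The use of $\beta_t$ follows Meng et al. (2023).

We have $G_t=\langle r^t-r^*,\Delta R^t\rangle-\Delta\beta_t$ and $\|\Delta R^t\|^2\le G_t$. By Young's inequality,
$$G_t\le C_1x_t-2\Delta\beta_t.$$
Set $\Lambda=4C_1/\mu$ and $o_t=\sum_i\Delta\lambda_i^t\,\mathbb 1[\lambda_i^t<\Lambda]$. Then $\sum_to_t\le K$, and Lemma 1(a) gives $\sum_i\Delta\lambda_i^t\le o_t+G_t/\Lambda$. Also $\langle z_n,r^t\rangle=s_t+\mu x_t$. Consequently
$$Y_t=\sum_i\big(\|z_{n,i}\|\lambda_i^t-\langle z_{n,i},R_i^t\rangle\big)+4\beta_t/\Lambda$$
satisfies
$$\Delta Y_t\le o_t-G_t/\Lambda-s_t-\mu x_t/2.\tag{13}$$
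Fix $B\ge\max\{1,\lambda_1^1,\lambda_2^1\}$. Up to the first time a regret norm exceeds $B$, (6) gives
$$(x_t+s_t)/K\le Y_t\le KB(x_t+s_t).$$

**Between blocks.** Let $y_n'$ and $y_n$ be the values of $x+s$ for block $n$ at $\rho_n$ and $\rho_{n+1}$ respectively. Let $O_n$ be the sum of $o_t$ over the block. Then
$$y_n\le KBe^{-T/(KB)}y_n'+KO_n,\qquad d_{n+1}^2\le(1-\alpha)d_n^2+y_n/\alpha.$$
The first inequality follows from (13), and the second from $d_{n+1}\le(1-\alpha)d_n+\sqrt{y_n}$.

Optimality of $z_n$ gives
$$\langle w_{n+1},z_{n+1}-\rho_{n+1}\rangle\le\|w_{n+1}-w_n\|\,d_{n+1}+\langle w_n,z_n-\rho_{n+1}\rangle.$$
Since $\|w_{n+1}-w_n\|\le C(d_n+d_{n+1}+\sqrt{y_n})$, we obtain $y_{n+1}'\le K(d_n^2+y_n)$.

For $T$ sufficiently large in terms of $B$ and $K$, the quantity $D_n=d_n^2+2y_n/\alpha$ therefore obeys
$$D_{n+1}\le(1-\alpha/2)D_n+KO_{n+1}.\tag{14}$$
Thus $\sum_ny_n'\le K$, where the sum includes a possible last, incomplete block. By (13), $\sum_tG_t\le KB$. By Lemma 1(a), the squared regret norms are at most $KB$.

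Choose $B$ larger than this last $K$, and then choose $T_0$. The norms never exceed $B$, so (14) holds for all $n$. Within block $n$,
$$\epsilon(q^t)^2\le K(By_n'+O_n+d_n^2)\to0.$$
If $\theta\ge\Lambda$, every $O_n$ vanishes and (14) gives linear convergence. ∎

## Appendix B. Proof of Theorem 3

By symmetry both players have the same state, which we denote by $(R^t,\sigma^t,\rho^t)$. The unique equilibrium strategy is $\zeta=(1,2,1)/4$, and $\langle\zeta,U\sigma\rangle=\langle\sigma,U\sigma\rangle=0$. Put
$$a(\sigma)=\|\zeta\|-\langle\zeta,\sigma\rangle/\|\sigma\|,\qquad a_t=a(\sigma^t).$$
This continuous function vanishes only at $\zeta$. Let $a_0>0$ be its minimum over the boundary of the simplex together with the uniform strategy. It suffices to prove by induction that $a_t\ge a_0/2$ for all $t$.

Assume this for $t\le n$. Then $\max_k(U\sigma^t)_k\ge c$. The hypothesis on the ages implies $\mu\le c_0$, so for small $c_0$ we also have $\max_kr_k^t\ge c$. By Lemma 1, for $t\le n$,
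$$c\le\lambda_{t+1}^2-\lambda_t^2\le C,\qquad ct\le\lambda_{t+1}^2\le Ct,\qquad\|\Delta\sigma^t\|\le C/\sqrt t.$$
Summing the last bound over the preceding $j_t$ steps gives $\|\sigma^t-\rho^t\|\le Cj_t/\sqrt t$.

If $a_{t+1}<a_0$, then $\sigma^{t+1}$ is interior and step $t$ involves no clipping. In that case
$$\lambda_{t+1}(a_{t+1}-a_t)=(\|\zeta\|-a_t)\Delta\lambda_t-\langle\zeta,r^t\rangle.$$
Here $\|\zeta\|-a_t\ge\frac14$ and $|\langle\zeta,r^t\rangle|\le\sqrt2\,\mu\|\sigma^t-\rho^t\|$. Hence
$$a_{t+1}-a_t\ge(c_2-C_2\mu j_t)/t\tag{15}$$
for absolute constants $c_2,C_2>0$.

Suppose $a_{n+1}<a_0$, and let $s\le n$ be the last time with $a_s\ge a_0$. Summation by parts and the hypothesis give
$$\sum_{t=s}^n\frac{\mu j_t}t\le c_0\Big(1+\sum_{t=s}^n\frac1t\Big).$$
If $C_2c_0\le\min\{c_2,a_0/2\}$, summing (15) yields $a_{n+1}\ge a_0/2$. This closes the induction.

For the random schedule, extend the coins to a two-sided independent sequence. Let $j_t$ be the time since the last success before $t$. This is a stationary process of mean $T$ that bounds the age. The maximal ergodic inequality gives
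$$\Pr\Big(\sup_n\frac1n\sum_{t\le n}j_t>\frac{c_0}\mu\Big)\le\frac{\mu T}{c_0}.\qquad∎$$

## Appendix C. Proof of Lemma 7

For $t\ge t_0$, define
$$\delta_a^t=\max_{a'}v^t(a')-v^t(a),\qquad\gamma_t=\langle\sigma^t,\delta^t\rangle,\qquad\varepsilon_t=2\sqrt{g^t},\qquad\nu_t=\|\Delta v^t\|+\varepsilon_t/\lambda_t.$$
All these quantities are at most $C$, and $\lambda_t\le\lambda_{t+1}\le2\lambda_t$. Also
$$|r_a^t-(\gamma_t-\delta_a^t)|\le\varepsilon_t.$$
Sums over $t$ in the first two steps run from $t_0$ to $n$.

**Step 1: the gap to the best action.** A best action has $\Delta R_a^t\ge\gamma_t-\varepsilon_t$. Lemma 1(a,b) therefore gives
$$\langle v^t,\Delta\sigma^t\rangle\ge\frac{(\gamma_t-\varepsilon_t)_+^2}{\|R^{t+1}\|_1}-\frac{C\varepsilon_t}{\lambda_t}\ge\frac{c\gamma_t^2-C\varepsilon_t}{\lambda_t}.$$
Hence $\gamma_{t+1}\le\gamma_t(1-c\gamma_t/\lambda_t)+C\nu_t$. Cubing gives
$$\gamma_{t+1}^3\le\gamma_t^3-c\gamma_t^4/\lambda_t+C\gamma_t^2\nu_t+C\nu_t^2.$$
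Divide by $\lambda_t$, apply Young's inequality to $\gamma_t^2\nu_t/\lambda_t$, and telescope $\gamma_t^3/\lambda_t$. With $k_t=2(\gamma_t+\varepsilon_t)$, we obtain
$$\sum_tk_t^4/\lambda_t^2\le C+C\sum_t\nu_t^2.\tag{16}$$

**Step 2: actions far below the best.** Call $a$ *poor* at time $t$ if $\delta_a^t>k_t$. A poor action satisfies $-2\delta_a^t\le r_a^t\le-\delta_a^t/2$. Any other action satisfies $|r_a^t|\le2k_t$. Put
$$H_t=\sum_{a\text{ poor}}|\Delta R_a^t|(\delta_a^t)^3,\qquad P_t=\sum_aR_a^t(\delta_a^t)^3.$$
If $R_a^{t+1}>0$, the coordinate is unclipped, so $(\delta_a^t)^4\le2H_t+k_t^4$. Thus
$$\begin{aligned}
\Delta P_t&=\sum_a\Delta R_a^t(\delta_a^t)^3+\sum_aR_a^{t+1}\big[(\delta_a^{t+1})^3-(\delta_a^t)^3\big]\\
&\le-H_t+Ck_t^4+C\lambda_t\Big(\nu_t\sqrt{H_t+k_t^4}+\nu_t^2\Big).
\end{aligned}$$
Divide by $\lambda_t^2$, apply Young's inequality, and telescope $P_t/\lambda_t^2\in[0,C]$. Together with (16), this gives
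$$\sum_tH_t/\lambda_t^2\le C+C\sum_t\nu_t^2.$$
Finally, by Lemma 1(b),
$$\langle v^t,\Delta\sigma^t\rangle^2=\frac{\big(\sum_a(\gamma_t-\delta_a^t)\Delta R_a^t\big)^2}{\|R^{t+1}\|_1^2}\le\frac{C(k_t^4+H_t)}{\lambda_t^2}.$$
This proves the pathwise inequality.

**Step 3: the reference term.** With $p=1/T^t$,
$$\mathbb E_tg^{t+1}=(1-p)\|\sigma^{t+1}-\rho^t\|^2+p\|\Delta\sigma^t\|^2\le(1-\tfrac p2)g^t+\tfrac2p\|\Delta\sigma^t\|^2.$$
Under either rule, the weights $w_t=T^t/\lambda_t^2$ are nonincreasing and $w_{t_0}\le1$. Therefore
$$\mathbb E_t[w_{t+1}g^{t+1}]\le w_tg^t-\frac{g^t}{2\lambda_t^2}+2\Big(\frac{T^t}{\lambda_t}\Big)^2\|\Delta\sigma^t\|^2.$$
When $2^jB<\lambda_t\le2^{j+1}B$, we have $T^t/\lambda_t\le2^{-j/3}$. By Lemma 1(c), the last terms sum to at most $C\sum_{j\ge0}2^{-2j/3}$. Summing from $t_0$ and taking expectations completes the proof. ∎

## Appendix D. Proof of Theorem 5

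Constants may now depend on $\kappa$.

**The support is eventually fixed.** Let $I\in\mathcal I^*$ and $z(Ia)=0$. Take any limit point of the behavior profiles and change its choice at $I$ to $a$. By (2) and strict complementarity, the counterfactual regret of $a$ at that limit point is at most a negative constant depending only on $z$. Hence $\limsup_tr_I^t(a)<0$, and eventually $R_I^t(a)=0$.

Fix a time $s$. Let $\tau_s$ be the first $t\ge s$ at which one of the following fails:

- $\lambda_I^t\le T$ for all $I\in\mathcal I^*$;
- the sequence forms of $\sigma^t$, $\sigma^{t+1}$ and $\rho^t$ lie in $F$ and are at least $2\kappa$ on the support of $q^*$.

Since $g_t\to0$, almost every path covered by the theorem has $\tau_s=\infty$ for some $s$. Consider times $s\le t<\tau_s$, and restrict all vectors to the support of $q^*$. No clipping occurs there.

Let $Z$ be the equilibrium set of the game restricted to $F$. Let $Z_\kappa$ consist of its points that are at least $\kappa$ on the support; we may assume it is nonempty. Write $r(\sigma)$ for the instantaneous regrets of a profile without the RT-term. They vanish on $Z_\kappa$. Moreover,
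$$\|r^t-r(\sigma^t)\|+\|r^t-r(\rho^t)\|\le C\sqrt{g_t}+C\|r^t\|/\theta.\tag{17}$$

**A strict Lyapunov function.** Put $X_t=\langle r(\rho^t),R^t\rangle$. Since $\langle r_I(\sigma),\sigma_I\rangle=0$ for every profile $\sigma$,
$$|X_t|\le C\|r(\rho^t)\|\sum_I\lambda_I^t\sqrt{g_I^t},\tag{18}$$
$$\mathbb E_tX_{t+1}=\big(1-\tfrac1T\big)\big(X_t+\langle r(\rho^t),r^t\rangle\big)+\tfrac1T\langle r(\sigma^t),r^t\rangle.$$
Using (17) and $\lambda_I^t\le T$, for large $\theta$ we get
$$\mathbb E_t\Delta X_t\ge\tfrac12\|r^t\|^2-Cg_t.$$
For $y\in Z_\kappa$, (7) and Lemma 1 give
$$\mathbb E_t\Delta\Phi_t(y)\le-c\mu g_t+C\|r^t\|^2/\theta.$$
If $\upsilon$ is the behavior form of $y$, then $\|r(\rho^t)\|\le C\|\rho^t-\upsilon\|$. By (18) and (6), $\mu|X_t|\le C\Phi_t(y)$. The same holds at time $t+1$.

Choose a small constant $\eta$, then a large $C_\kappa$, and define
$$\Psi_t=\min_{y\in Z_\kappa}\Phi_t(y)-\eta\mu X_t.$$
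Then $\Psi_t$ is within a factor of two of $\min_{y\in Z_\kappa}\Phi_t(y)$, and
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-c\mu(g_t+\|r^t\|^2).$$

**Contraction.** By (2) and Hoffman's bound, $\operatorname{dist}(q^t,Z)\le C\|r(\sigma^t)\|$. The same bound holds for $Z_\kappa$, because a point of $Z$ within $\kappa$ of $q^t$ belongs to $Z_\kappa$. In this region, behavior strategies are Lipschitz functions of sequence forms. Hence $\Psi_t\le CT(g_t+\|r^t\|^2)$, and
$$\mathbb E_t\Psi_{t+1}\le(1-c\mu/T)\Psi_t.$$
Thus $(1-c\mu/T)^{-t}\Psi_t\,\mathbb 1[t<\tau_s]$, for $t\ge s$, is a nonnegative supermartingale, and it is almost surely bounded. Since $\|\Delta q^t\|^2\le C\|r^t\|^2\le C\Psi_t$, summing the steps proves the theorem. ∎
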